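\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Exp}{{\mathbb E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A $(q,2)$-Hypercontractive Inequality of Optimal Order for Pseudo-Boolean Functions of Bounded Fourier Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Fourier width of a pseudo-Boolean function $f:\{-1,1\}^n\to\mathbb R$ is the largest number of terms of its Fourier expansion that share a variable. Let $K(q,\rho)$ be the least coefficient such that $\|f\|_q\le K(q,\rho)\|f\|_2$ for all $f$ of width at most $\rho$. Gutin and Yeo proved that $K(2r,\rho)\le((2r)!\rho^{r-1})^{1/(2r)}$ for positive integers $r$, and conjectured that $K(2r,\rho)=O(\sqrt{r\rho})$. We show that for all $q\ge2$ and $\rho\ge1$, up to absolute constant factors, $K(q,\rho)$ equals
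$$\rho^{1/2-1/q}\sqrt{\min\{q,\ 1+t\log_2(2+t)\}},\qquad t=q/\log_2(2\rho).$$
Thus the conjectured bound holds, but it is of too large an order when $\rho\to\infty$ and $q=\rho^{o(1)}$. In that range we prove an upper bound, expressed through the binary entropy function, which is exact up to a factor $1+o(1)$ if $q\to\infty$ or $\rho$ runs through powers of two. In particular, for fixed $r$ and $\rho\to\infty$, the factor $(2r)!$ can be replaced by $2^{r-1}+o(1)$, and this is best possible. Finally, for fixed $q>p\ge1$, the optimal coefficient between $\|f\|_q$ and $\|f\|_p$ has order $\rho^{(1-p/q)/\min\{p,2\}}$.
\end{abstract}

\section{Introduction}

Inequalities between the norms of a {\em pseudo-Boolean function} $f:\{-1,1\}^n\to\mathbb R$ are a basic tool in algorithmics, combinatorics and social choice theory (cf.\ \cite{OD}). They are usually stated in terms of the Fourier expansion
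\begin{equation}\label{fourier}
f(x)=\sum_{I\subseteq[n]}\hat f(I)\chi_I(x),\qquad \chi_I(x)=\prod_{i\in I}x_i,
\end{equation}
where $[n]=\{1,\dots,n\}$. Put $\mathcal F=\{I:\hat f(I)\ne0\}$. The {\em degree} of $f$ is the largest size of a member of $\mathcal F$. The {\em width} of a family of sets is the largest number of its members with a common element, and the {\em (Fourier) width} of $f$ is the width of $\mathcal F$.

Expectations are taken over a uniformly random point of $\{-1,1\}^n$, and $\|f\|_p=(\Exp|f|^p)^{1/p}$. Parseval's Identity says that $\|f\|_2^2=\sum_I\hat f(I)^2$. The norms increase with $p$, and the Hypercontractive Inequality \cite{Bon} limits their growth: a function of degree $d$ satisfies $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ for $q\ge2$. We study the corresponding question for the width. For a real $q\ge2$ and an integer $\rho\ge1$, let $K(q,\rho)$ be the supremum of $\|f\|_q/\|f\|_2$ over all $n$ and all non-zero $f$ of width at most $\rho$.

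Gutin, Kim, Szeider and Yeo \cite{GKSY} showed that $K(4,\rho)^4\le2\rho^2$ for $\rho\ge2$. Gutin and Yeo \cite{GY} lowered this to $2\rho+1$ and proved, for every positive integer $r$, that
\begin{equation}\label{old}
K(2r,\rho)\le\big((2r)!\,\rho^{r-1}\big)^{1/(2r)}.
\end{equation}
They conjectured that $K(2r,\rho)=O(\sqrt{r\rho})$, and asked for a better coefficient between $\|f\|_q$ and $\|f\|_p$ than the one implied by (\ref{old}). We know of no later paper that improves these bounds. Kirshner and Samorodnitsky studied related ratios for a prescribed Fourier support \cite{KS1} and for a prescribed degree and dimension \cite{KS2}.

The conjecture itself yields to standard tools. Finner's inequality \cite{Fin} gives $\Exp e^{\theta f}\le\exp(\rho\theta^2\|f\|_2^2/2)$ when $\Exp f=0$, which implies it; see also the tail bound for read-$k$ families in \cite{GLSS}. In Theorem \ref{simple} we use the usual inductive proof of hypercontractivity to get the stronger bound $K(q,\rho)\le\sqrt{q-1}\,\rho^{1/2-1/q}$. Our main results show that even this bound is in general of the wrong order, and find the right one.

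Throughout, $\log$ is to base 2 and $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. We write $A\asymp B$ if $A/B$ lies between two positive constants, and we put
\begin{equation}\label{notation}
L=\log(2\rho),\qquad t=\frac qL,\qquad \phi(t)=\max_{0<\alpha\le1/2}\alpha^{-1/2}\,2^{-1/(tH(\alpha))}.
\end{equation}
Theorem \ref{main} states that
$$K(q,\rho)\le(1+o(1))\sqrt\rho\,\phi(t)\qquad\text{if }\rho\to\infty\text{ and }\log q=o(\log\rho),$$
with asymptotic equality if $q\to\infty$ or $\rho$ runs through powers of two. For $q=o(\log\rho)$ the bound is $(1+o(1))(2\rho)^{1/2-1/q}$. Hence, for fixed $r$, the optimal replacement for $(2r)!$ in (\ref{old}) as $\rho\to\infty$ is $2^{r-1}+o(1)$. For $r=2$ this was already proved, in a more precise form, in \cite{GY}.

In Theorem \ref{order} we deduce that, for all $q\ge2$ and $\rho\ge1$,
$$K(q,\rho)\asymp\rho^{1/2-1/q}\sqrt{\min\{q,\ 1+t\log(2+t)\}}$$
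with absolute constants. So the factor $\sqrt{q-1}$ can be replaced by a constant for all $q\le L$, and it is needed in full only when $q$ is bounded or at least a fixed power of $\rho$. Corollary \ref{pq} gives the optimal order in $\rho$ for each fixed pair $q>p\ge1$. In Section \ref{app} we apply Theorem \ref{main} to systems of linear equations over $\mathbb F_2$.

\section{$(q,2)$-Hypercontractive Inequality}

We use Bonami's two-point inequality \cite{Bon,OD}: for real $a,b$ and $q\ge2$,
\begin{equation}\label{twopoint}
\Big(\frac{|a+b|^q+|a-b|^q}{2}\Big)^{2/q}\le a^2+(q-1)b^2 .
\end{equation}

\begin{theorem}\label{simple}
Let $f$ have width at most $\rho$, where $\rho\ge1$, and let $q\ge2$. Then $\|f\|_q\le\sqrt{q-1}\,\rho^{1/2-1/q}\|f\|_2$.
\end{theorem}
\begin{proof}
We use induction on $n$; for $n=0$ the function is constant. Write $f=A+x_nB$, where $A$ and $B$ do not depend on $x_n$. By (\ref{twopoint}) and the triangle inequality,
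$$\|f\|_q^2\le\|A^2+(q-1)B^2\|_{q/2}\le\|A\|_q^2+(q-1)\|B\|_q^2 .$$
As $B$ has at most $\rho$ terms, $|B(x)|\le\sqrt\rho\,\|B\|_2$ for all $x$. Hence $\Exp|B|^q\le\rho^{q/2-1}\|B\|_2^q$, that is, $\|B\|_q^2\le\rho^{1-2/q}\|B\|_2^2$. It remains to apply the induction hypothesis to $A$ and to use $\|f\|_2^2=\|A\|_2^2+\|B\|_2^2$.
\end{proof}

Our lower bounds on $K(q,\rho)$ come from functions $f=\sum_{I\in\mathcal F}\chi_I$, where $\mathcal F$ consists of $m$ subsets of $[n]$ and has width at most $\rho$. Here $\|f\|_2=\sqrt m$ and $f(1,\dots,1)=m$, so
\begin{equation}\label{lower}
K(q,\rho)\ge2^{-n/q}\sqrt m .
\end{equation}
Making $m$ large is the dual form of Katona's problem on separating systems \cite{Kat}. The following constructions are standard, and we include the proofs.

\begin{lemma}\label{families}
There is a family of $m$ subsets of $[n]$ of width at most $\rho$ in each of the following cases. In (b) and (c) the sets are non-empty.
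\begin{itemize}
\item[(a)] $n=\lceil L\rceil$ and $m=2\rho$.
\item[(b)] $m=\lfloor n\rho/k\rfloor$, where $1\le k\le n$ and $\binom{n-1}{k-1}\ge\rho$.
\item[(c)] $n=\lceil(1+\eta)L/H(\alpha)\rceil$ and $m=\lfloor\rho/\alpha\rfloor$, where $\eta>0$ is fixed, $\alpha\in(0,1/2]$ satisfies $\log(1/\alpha)=o(L)$ as $\rho\to\infty$, and $\rho$ is large enough.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Take $\rho$ of the $2^{n-1}\ge\rho$ pairs $\{I,[n]\setminus I\}$.

(b) We have $m\le\binom nk$. Choose $m$ distinct $k$-sets minimizing $\sum_i\rho_i^2$, where $\rho_i$ is the number of chosen sets containing $i$. Suppose that $\rho_i\ge\rho_j+2$. Then more chosen sets contain $i$ without $j$ than $j$ without $i$. So in one of them we can replace $i$ by $j$ without creating a repetition, and this decreases the sum. Thus the $\rho_i$ differ by at most one. Their mean is at most $\rho$, so all of them are at most $\rho$.

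(c) Since $\alpha\le H(\alpha)\le\alpha\log(e/\alpha)$, we have $n=\rho^{o(1)}$ and $\alpha n\to\infty$. Let $k=\lfloor\alpha n\rfloor$. By concavity, $H(k/n)\ge(1-o(1))H(\alpha)$. The standard estimate $\binom nk\ge2^{nH(k/n)}/(n+1)$ now gives $\binom{n-1}{k-1}\ge(2\rho)^{1+\eta-o(1)}\ge\rho$. Apply (b) and discard any surplus sets.
\end{proof}

The next example shows that Theorem \ref{simple} has the right order when $q\ge\rho^{\varepsilon}$ for a fixed $\varepsilon>0$. Let $k=\lceil1/\varepsilon\rceil+1$ and $n=(k-1)\lceil q\rceil+1$. Then $\binom{n-1}{k-1}\ge q^{k-1}\ge\rho$, $n\le2kq$ and $\lfloor n\rho/k\rfloor\ge\lfloor q\rho/2\rfloor\ge q\rho/4$. By Lemma \ref{families}(b) and (\ref{lower}),
\begin{equation}\label{largeq}
K(q,\rho)\ge2^{-2k-1}\sqrt{q\rho}\qquad\text{whenever }q\ge\max\{2,\rho^\varepsilon\}.
\end{equation}

\section{Asymptotically Sharp Inequality}

Recall the notation (\ref{notation}), and put $\gamma(t)=2^{1/t-1/2}\phi(t)$. Then
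\begin{equation}\label{gamma}
\sqrt\rho\,\phi(t)=\gamma(t)\,(2\rho)^{1/2-1/q}.
\end{equation}

\begin{theorem}\label{main}
Along every sequence of pairs $(q,\rho)$ with $q\ge2$, $\rho\to\infty$ and $\log q=o(\log\rho)$, we have
$$(1-o(1))\,2^{-1/q}\sqrt\rho\,\phi(t)\le K(q,\rho)\le(1+o(1))\sqrt\rho\,\phi(t).$$
If every $\rho$ in the sequence is a power of two, the factor $2^{-1/q}$ can be omitted.
\end{theorem}

For the upper bound, we first rearrange the coefficients of $f$ so that they decrease along inclusions. We then show that only terms on a small set of variables matter, and that each of them may be replaced by the indicator of a subcube. The moments of the resulting function can be bounded by counting. We need four lemmas, the first of which describes $\phi$.

\begin{lemma}\label{phi}
(a) The function $\gamma$ is non-decreasing, $\gamma\ge1$, and $\gamma(t)\to1$ as $t\to0$.

(b) Fix $a>0$. For $t\ge a$ we have $\phi(t)^2\asymp t\log(2+t)$, every maximizer $\alpha$ in (\ref{notation}) satisfies $1/H(\alpha)\le Ct$, and $\phi((1+\delta)t)\le2^{C\delta}\phi(t)$ for all $\delta>0$. The constant $C$ and the implied constants depend only on $a$.
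\end{lemma}
\begin{proof}
Substitute $y=1/H(\alpha)\in[1,\infty)$ and write $1/\alpha=\psi(y)$. Then $\psi$ is continuous and $\psi(1)=2$. Also $\psi(y)\asymp y\log(2+y)$, because $H(\alpha)\asymp\alpha\log(1/\alpha)$. We have
$$\phi(t)^2=\max_{y\ge1}\psi(y)4^{-y/t},\qquad \gamma(t)^2=\max_{y\ge1}\tfrac12\psi(y)4^{-(y-1)/t}.$$
The last expression under the maximum is non-decreasing in $t$ and equals 1 at $y=1$. As $t\to0$, it tends to 0 uniformly on $y\ge1+\varepsilon$, for every $\varepsilon>0$. This proves (a).

Taking $y=\max\{1,t\}$ gives the lower bound on $\phi(t)^2$ in (b). For $y=zt$ we have $\log(2+y)\le2\log(2+z)\log(2+t)$, so
$$\psi(y)4^{-y/t}=O\big(z\log(2+z)4^{-z}\big)\cdot t\log(2+t).$$
This gives the upper bound, and shows that $z\le C$ at a maximizer. Finally, if $y$ is a maximizer for $(1+\delta)t$, then $\phi(t)^2\ge\psi(y)4^{-y/t}\ge4^{-C\delta}\phi((1+\delta)t)^2$.
\end{proof}

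Call $f$ {\em compressed} if $\hat f(I)\ge\hat f(J)\ge0$ whenever $I\subseteq J$. The next lemma applies the classical down-shift to Fourier coefficients. Compressions were used for additive problems in $\mathbb F_2^n$ in \cite{GT,HRY}, and Aaronson \cite{Aar} used a different compression for the ratio $\|f\|_4/\|f\|_2$.

\begin{lemma}\label{compress}
(a) Let $f$ have width at most $\rho$ and let $r\ge2$ be an even integer. There is a compressed $f^*$ of width at most $\rho$ with $\|f^*\|_2=\|f\|_2$ and $\|f^*\|_r\ge\|f\|_r$.

(b) A product of compressed functions is compressed.
\end{lemma}
\begin{proof}
(a) For any function $F$, the number $\|F\|_r^r$ is the sum of $\hat F(I_1)\cdots\hat F(I_r)$ over all tuples with $I_1\triangle\cdots\triangle I_r=\emptyset$. Hence replacing coefficients by their absolute values does not decrease the $r$-norm, and we may assume that $\hat f\ge0$.

Fix $i$. For each $I$ with $i\notin I$, exchange the coefficients of $I$ and $I\cup\{i\}$ if the second is larger. The restriction of $f$ to $x_i=1$ is unchanged. The restriction to $x_i=-1$ has its coefficients $\hat f(I)-\hat f(I\cup\{i\})$ replaced by their absolute values. So $\|f\|_r$ does not decrease, while $\|f\|_2$ is preserved. The number of terms containing $x_i$ does not increase, and for $j\ne i$ the number containing $x_j$ is unchanged.

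Repeat this as long as some $i$ changes $f$. Each such step permutes the coefficients and strictly decreases $\sum_I|I|\hat f(I)$. So the process stops, and the final function is compressed.

(b) A function is compressed if and only if it and all its restrictions of the form $x_i=-1$ have non-negative Fourier coefficients. This property is preserved by products.
\end{proof}

The following Bernstein-type bound combines the high-temperature expansion of the Ising model with the way minimal even families are counted in \cite{GY}.

\begin{lemma}\label{bernstein}
Let $F$ have width at most $\rho$, let $\hat F(\emptyset)=0$, and let $|\hat F(I)|\le\tau$ for all $I$, where $\tau>0$. Then $\|F\|_r\le2\sqrt r\,\|F\|_2+2r\rho\tau$ for $r\ge2$.
\end{lemma}
\begin{proof}
Write $w_I=\hat F(I)$ and $\sigma=\|F\|_2$, and let $|\theta|\le1/(2\rho\tau)$. Call a subfamily of $\{I:w_I\ne0\}$ {\em even} if it covers each element an even number of times. A {\em circuit} is a minimal non-empty even family. Every even family is a disjoint union of circuits, and every circuit has at least three members. Since $e^{b\chi_I}=\cosh b\,(1+\chi_I\tanh b)$, we get
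\begin{align*}
\Exp e^{\theta F}&=\prod_I\cosh(\theta w_I)\sum_{\mathcal E\text{ even}}\ \prod_{I\in\mathcal E}\tanh(\theta w_I)\\
&\le e^{\theta^2\sigma^2/2}\prod_{\mathcal C\text{ circuit}}\Big(1+\prod_{I\in\mathcal C}|\theta w_I|\Big).
\end{align*}

A given set $I$ lies in at most $\rho^{\ell-2}$ circuits with $\ell$ members. Indeed, list the members starting from $I$. An incomplete list is not even. The least element that it covers an odd number of times lies in an unlisted member, which we list next. This leaves at most $\rho$ choices at each step, and the last member is determined by the others.

Charging each circuit to a member with the largest $|w_I|$, we obtain
$$\sum_{\mathcal C}\prod_{I\in\mathcal C}|\theta w_I|\le\theta^2\sigma^2\sum_{\ell\ge3}(\rho|\theta|\tau)^{\ell-2}\le\theta^2\sigma^2.$$
Therefore $\Exp e^{\theta F}\le e^{3\theta^2\sigma^2/2}$. Now take $\theta=r/(2\sqrt r\sigma+2r\rho\tau)$. Then $\theta^2\sigma^2\le r/4$, so $\Exp e^{\theta|F|}\le2e^{3r/8}$. As $|F|^r\le(r/(e\theta))^re^{\theta|F|}$, it follows that $\|F\|_r\le\sqrt2\,e^{-5/8}r/\theta\le r/\theta$.
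\end{proof}

Let $\xi_I=\prod_{i\in I}(1+x_i)/2$, the indicator that $x_i=1$ for all $i\in I$. The last lemma is a high-moment count of the kind used for upper tails by Janson, Oleszkiewicz and Ruci\'nski \cite{JOR} and by Harel, Mousset and Samotij \cite{HMS}.

\begin{lemma}\label{count}
Let $\mathcal S$ be a family of subsets of $V\subseteq[n]$, and let $h=\sum_{I\in\mathcal S}w_I\xi_I$, where $w_I\ge0$ and $\sum w_I^2\le1$. Let $c,r$ be positive integers and $0<\eta<1/2$. For integers $u\ge0$ put
$$N(u)=\max_{U\subseteq V,\ |U|\le u}|\{I\in\mathcal S:\ |I\setminus U|\le c\}|.$$
Then
$$\|h\|_r\le(1-2^{-\eta})^{-1/r}\Big(\max_{u\ge0}2^{-(1-2\eta)u/r}\sqrt{N(u)}+2^{-\eta c}\sqrt{|\mathcal S|}\Big).$$
\end{lemma}
\begin{proof}
We have $\Exp h^r=\sum_u2^{-u}W_u$, where $W_u$ is the sum of $w_{I_1}\cdots w_{I_r}$ over the tuples in $\mathcal S^r$ whose union has size $u$. Call position $j$ of a tuple {\em new} if $I_j$ has more than $c$ elements outside $I_1\cup\dots\cup I_{j-1}$. Define its modified weight to be $2^{-\eta c}w_{I_j}$ if it is new, and $w_{I_j}$ otherwise.

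A tuple counted in $W_u$ has at most $u/c$ new positions. So $W_u$ is at most $2^{\eta u}$ times the sum of the products of modified weights over all tuples whose union has size at most $u$. Given $I_1,\dots,I_{j-1}$ with union of size at most $u$, the Cauchy--Schwarz inequality bounds the total modified weight of all choices of $I_j$ by
$$B_u=\sqrt{N(u)}+2^{-\eta c}\sqrt{|\mathcal S|}.$$
Summing over $I_r,I_{r-1},\dots,I_1$ in turn gives $W_u\le2^{\eta u}B_u^r$. Hence
$$\Exp h^r\le\Big(\sum_{u\ge0}2^{-\eta u}\Big)\max_{u\ge0}2^{-(1-2\eta)u}B_u^r,$$
and the lemma follows by taking $r$th roots.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By passing to subsequences, we may assume that either $t\ge a$ for a constant $a>0$, or $t\to0$.

\medskip\noindent{\em Case 1: $t\ge a$.} Here $q\to\infty$. Let $r$ be the least even integer with $r\ge q$, so that $r/q\to1$. Put $D=L/\log(2+t)$ and $\Phi=\sqrt\rho\,\phi(t)$. Since $t\le q=\rho^{o(1)}$, and by Lemma \ref{phi}(b),
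\begin{equation}\label{scales}
D\to\infty,\qquad D\le L,\qquad \Phi^2\asymp\rho r/D,\qquad \rho=O(\Phi^2).
\end{equation}
Let $f$ have width at most $\rho$ and $\|f\|_2=1$. We bound $\|f\|_r$, which is at least $\|f\|_q$. All error terms will be uniform in $f$ and $n$.

By Lemma \ref{compress}(a), we may assume that $f$ is compressed. By Lemma \ref{compress}(b), the function $g=f^{r-1}/\|f\|_r^{r-1}$ is then compressed as well. H\"older's inequality gives
\begin{equation}\label{dual}
\Exp[gF]\le\|F\|_r\quad\text{for every }F,\qquad\text{while}\qquad\Exp[gf]=\|f\|_r.
\end{equation}
Apply (\ref{dual}) to $F=\sum_i\hat g(\{i\})x_i$. By Theorem \ref{simple} with width 1, we get $\|F\|_2^2\le\sqrt r\,\|F\|_2$, so $\sum_i\hat g(\{i\})^2\le r$. Define
$$V=\{i:\ \hat g(\{i\})>D^{-2}\},\qquad\mathcal S=\{I\in\mathcal F:\ I\subseteq V\},\qquad\mathcal T=\mathcal F\setminus\mathcal S.$$
Then $|V|\le rD^4$ and $|\mathcal S|\le1+\rho rD^4$.

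Every $I\in\mathcal T$ contains some $i\notin V$, so $0\le\hat g(I)\le\hat g(\{i\})\le D^{-2}$. Let $\sigma^2=\sum_{I\in\mathcal T}\hat g(I)^2$. Applying (\ref{dual}) and Lemma \ref{bernstein} to $F=\sum_{I\in\mathcal T}\hat g(I)\chi_I$, we obtain $\sigma^2\le2\sqrt r\,\sigma+2r\rho/D^2$. By (\ref{scales}),
$$\sum_{I\in\mathcal T}\hat f(I)\hat g(I)\le\sigma\le2\sqrt r+\frac{\sqrt{2r\rho}}{D}=o(\Phi).$$
For the sets in $\mathcal S$, we use again that $g$ is compressed:
$$\hat g(I)\le2^{-|I|}\sum_{J\subseteq I}\hat g(J)=\Exp[g\xi_I].$$
Put $h=\sum_{I\in\mathcal S}\hat f(I)\xi_I$. Since $\hat f\ge0$, (\ref{dual}) yields
\begin{equation}\label{reduction}
\|f\|_r=\sum_{I\in\mathcal F}\hat f(I)\hat g(I)\le\Exp[gh]+o(\Phi)\le\|h\|_r+o(\Phi).
\end{equation}

Fix $0<\eta<1/8$. We apply Lemma \ref{count} with $c=\lceil\sqrt D\rceil$. We have $(1-2^{-\eta})^{-1/r}\to1$. We also have $2^{-\eta c}\sqrt{|\mathcal S|}=o(\Phi)$, because $|\mathcal S|=O(D^5\Phi^2)$. It remains to bound $N(u)$.

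As $r\le(2+t)L$, we have $|V|+1\le2(2+t)L^5$, and so
$$c\log(|V|+1)=O\big(L/\sqrt D+\sqrt L\log L\big)=o(L).$$
Thus, for any $U$, there are at most $(|V|+1)^c=\rho^{o(1)}$ possibilities for a set $I\setminus U\subseteq V$ of size at most $c$. If $u\le(1-\eta)L$, this gives $N(u)\le2^u\rho^{o(1)}=o(\rho)=o(\Phi^2)$.

If $u>(1-\eta)L$, define $\alpha\in(0,1/2)$ by $uH(\alpha)=(1-\eta)L$, and let $|U|\le u$. The width condition gives $\sum_{I\in\mathcal S}|I\cap U|\le\rho u$. So at most $\rho/\alpha$ members of $\mathcal S$ have $|I\cap U|>\alpha u$. For the others, the number of possibilities for $I\cap U$ is at most
$$\sum_{j\le\alpha u}\binom uj\le2^{uH(\alpha)}=(2\rho)^{1-\eta}.$$
Therefore $N(u)\le\rho/\alpha+o(\rho)\le(1+o(1))\rho/\alpha$, uniformly in $u$. Moreover, for large $\rho$,
$$\frac{(1-2\eta)u}{r}=\frac{(1-2\eta)(1-\eta)L}{rH(\alpha)}\ge\frac{1-4\eta}{tH(\alpha)}.$$
Now Lemma \ref{count}, the definition of $\phi$ and Lemma \ref{phi}(b) give
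$$\|h\|_r\le(1+o(1))\sqrt\rho\,\phi\Big(\frac t{1-4\eta}\Big)+o(\Phi)\le(2^{8C\eta}+o(1))\Phi.$$
Since $\eta$ can be arbitrarily small, (\ref{reduction}) proves the upper bound.

For the lower bound, let $\alpha$ be a maximizer in (\ref{notation}). By Lemma \ref{phi}(b), $1/H(\alpha)\le Ct$, and hence $\log(1/\alpha)=o(L)$. For every fixed $\eta>0$, Lemma \ref{families}(c) and (\ref{lower}) give
$$K(q,\rho)\ge2^{-1/q}\,2^{-(1+\eta)/(tH(\alpha))}\sqrt{\lfloor\rho/\alpha\rfloor}\ge(2^{-C\eta}-o(1))\Phi.$$
So $K(q,\rho)=(1+o(1))\Phi$ in this case.

\medskip\noindent{\em Case 2: $t\to0$.} Fix $a>0$ and let $Q=aL$, so that eventually $Q>q$. By Case 1 and (\ref{gamma}), $K(Q,\rho)\le(1+o(1))\gamma(a)(2\rho)^{1/2-1/Q}$. H\"older's inequality gives $\|f\|_q\le\|f\|_2^{1-\theta}\|f\|_Q^\theta$, where $\theta=(1/2-1/q)/(1/2-1/Q)\in[0,1]$. Consequently,
$$K(q,\rho)\le K(Q,\rho)^\theta\le(1+o(1))\gamma(a)(2\rho)^{1/2-1/q}.$$
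Letting $a\to0$ and using Lemma \ref{phi}(a) and (\ref{gamma}), we obtain the upper bound. Lemma \ref{families}(a) and (\ref{lower}) give
$$K(q,\rho)\ge2^{-(\lceil L\rceil-L)/q}(2\rho)^{1/2-1/q}.$$
As $\gamma(t)\to1$, and $L$ is an integer when $\rho$ is a power of two, both forms of the lower bound follow.
\end{proof}

In particular, for a fixed positive integer $r$ and $\rho\to\infty$, every $f$ of width at most $\rho$ satisfies
$$\Exp f^{2r}\le(2^{r-1}+o(1))\,\rho^{r-1}(\Exp f^2)^r.$$
The function $f=\prod_{i=1}^n(1+x_i)$ has width $\rho=2^{n-1}$ and $\Exp f^{2r}=(2\rho)^{r-1}(\Exp f^2)^r$, so the constant $2^{r-1}$ cannot be lowered. For $r=2$ this example appears in \cite{GY}.

\section{Hypercontractive Inequality for All Exponents}

\begin{theorem}\label{order}
There are absolute constants $c_1,c_2>0$ such that, for all $q\ge2$ and $\rho\ge1$, we have $c_1\Psi\le K(q,\rho)\le c_2\Psi$, where
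$$\Psi=\rho^{1/2-1/q}\sqrt{\min\{q,\ 1+t\log(2+t)\}},\qquad t=\frac q{\log(2\rho)}.$$
\end{theorem}
\begin{proof}
Otherwise $K(q,\rho)/\Psi$ tends to $0$ or to $\infty$ along some sequence of pairs. Passing to a subsequence, we may assume that either $\log q=o(L)$, or $\log q\ge\varepsilon L$ for a constant $\varepsilon>0$.

In the first case $\rho\to\infty$, and $K(q,\rho)\asymp\sqrt\rho\,\phi(t)$ by Theorem \ref{main}. Also $t\log(2+t)\le q\log(2+q)/L=o(q)$, so the minimum in $\Psi$ is eventually its second term. For $t\le1$, both $\Psi$ and $\sqrt\rho\,\phi(t)$ have order $\rho^{1/2-1/q}$, by (\ref{gamma}) and Lemma \ref{phi}(a). For $t\ge1$ we have $1\le\rho^{1/q}\le2$, and both have order $\sqrt{\rho t\log(2+t)}$, by Lemma \ref{phi}(b). This is a contradiction.

In the second case $t\ge\varepsilon q/\log q$. So $\log(2+t)$ is at least a positive constant times $\log q$, and hence at least a positive constant times $L$. It follows that $\Psi\asymp\sqrt q\,\rho^{1/2-1/q}$, with constants depending only on $\varepsilon$. Theorem \ref{simple} and (\ref{largeq}) now show that $K(q,\rho)\asymp\Psi$ along the sequence, again a contradiction.
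\end{proof}

Theorem \ref{order}, used at an exponent of order $\log\rho$, determines the dependence on the width for every fixed pair of norms. For $p>2$, the power of $\rho$ below is strictly smaller than that in \cite[Corollary 1]{GY}.

\begin{corollary}\label{pq}
Let $1\le p<q<\infty$. The supremum of $\|f\|_q/\|f\|_p$ over non-zero functions of width at most $\rho$ lies between two positive multiples of $\rho^{(1-p/q)/\min\{p,2\}}$, where the multipliers depend only on $p$ and $q$.
\end{corollary}
\begin{proof}
Implied constants in this proof may depend on $p$ and $q$.

First let $p\ge2$, and put $Q=2qL$. By Theorem \ref{order}, $\|f\|_Q=O(\sqrt\rho\,\|f\|_2)=O(\sqrt\rho\,\|f\|_p)$. H\"older's inequality gives $\|f\|_q\le\|f\|_p^{1-\theta}\|f\|_Q^\theta$ with
$$\theta=\frac{1-p/q}{1-p/Q}\le1-\frac pq+\frac1L.$$
As $\rho^{1/L}\le2$, we get $\|f\|_q=O(\rho^{(1-p/q)/2}\|f\|_p)$.

For the lower bound, choose $n$ with $\rho^{p/2}<2^n\le2\rho^{p/2}$. Let $f=\chi_{I_1}+\dots+\chi_{I_\rho}$, where the $I_j$ are independent uniformly random subsets of $[n]$. This function has width at most $\rho$. For $x\ne(1,\dots,1)$, the values $\chi_{I_j}(x)$ are independent uniform signs. So, by Theorem \ref{simple} with width 1, the mean of $\|f\|_p^p$ over the choice of the sets is at most $2^{-n}\rho^p+((p-1)\rho)^{p/2}$. Hence some choice has $\|f\|_p=O(\sqrt\rho)$, while every choice has $\|f\|_q\ge2^{-n/q}\rho\ge2^{-1/q}\rho^{1-p/(2q)}$.

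Now let $p<2$. Theorem \ref{simple} gives $\|f\|_4\le(9\rho)^{1/4}\|f\|_2$. Since $v\mapsto\log\|f\|_{1/v}$ is convex, it follows that $\|f\|_s\le(9\rho)^{1/p-1/s}\|f\|_p$ for $p\le s\le2$. This is the upper bound if $q\le2$. If $q>2$, take $s=2$ and use Theorem \ref{simple} once more. For the lower bound, let $f=\prod_{i=1}^n(1+x_i)$ with $n=\lfloor L\rfloor$. Its width is at most $\rho$, and $\|f\|_q/\|f\|_p=2^{n(1/p-1/q)}\ge\rho^{1/p-1/q}$.
\end{proof}

\section{Application of Theorem \ref{main}}\label{app}

In \cite{GKSY,GY} the width was applied to {\sc MaxLin-AA}, whose input is a system of equations $\prod_{i\in I_j}x_i=b_j$, with $b_j\in\{-1,1\}$ and positive weights $w_j$. We assume that the sets $I_j$ are distinct and non-empty. The {\em excess} of an assignment $x$ is the weight of the satisfied equations minus the weight of the others. It equals $f(x)=\sum_jw_jb_j\chi_{I_j}(x)$, and has mean 0 and variance $\sigma^2=\sum_jw_j^2$.

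Those papers use the fourth moment to show that some assignment has large excess. Higher moments limit how many such assignments there can be. Let $P(\lambda,\rho)$ be the supremum, over all systems in which each variable occurs in at most $\rho$ equations, of the fraction of assignments with excess at least $\lambda\sigma\sqrt\rho$. For fixed $\lambda$, Markov's inequality combined with (\ref{old}) or with Theorem \ref{simple} gives only $P(\lambda,\rho)=O(1/\rho)$. Theorem \ref{main} gives the exact exponent.

\begin{corollary}
For every fixed $\lambda>\sqrt2$, we have $P(\lambda,\rho)=\rho^{-1/H(\lambda^{-2})+o(1)}$ as $\rho\to\infty$.
\end{corollary}
\begin{proof}
For $v\ge1/2$, put $\alpha=4^{-v}$ and $y(v)=1/H(\alpha)$. Then $t\log\phi(t)=\max_{v\ge1/2}(tv-y(v))$. Differentiation gives
$$\frac{y'(v)}{y(v)}=\Big(1-\frac{-\log(1-\alpha)}{H(\alpha)}\Big)\ln4 .$$
The fraction in parentheses equals 1 at $\alpha=1/2$. It strictly increases with $\alpha$, because $-\log(1-\alpha)/\alpha$ increases and $H(\alpha)/\alpha$ decreases. So $y'$ is positive and increasing for $v>1/2$.

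Let $t=y'(\log\lambda)>0$. By convexity of $y$, the maximum above is attained at $v=\log\lambda$. Hence $t\log(\phi(t)/\lambda)=-1/H(\lambda^{-2})$. Markov's inequality and Theorem \ref{main} with $q=tL$ give
$$P(\lambda,\rho)\le\Big(\frac{(1+o(1))\phi(t)}{\lambda}\Big)^{tL}=\rho^{-1/H(\lambda^{-2})+o(1)}.$$

Conversely, fix $0<\alpha<\lambda^{-2}$ and $\eta>0$. Take the sets of Lemma \ref{families}(c) as left-hand sides, with $b_j=w_j=1$. For large $\rho$ we have $m\ge\lambda^2\rho$, so the assignment $(1,\dots,1)$ has excess $m\ge\lambda\sigma\sqrt\rho$. Thus $P(\lambda,\rho)\ge2^{-n}=\rho^{-(1+\eta)/H(\alpha)+o(1)}$. Now let $\eta\to0$ and $\alpha\to\lambda^{-2}$.
\end{proof}

\section{Further Research}

Our results leave the leading constant of $K(q,\rho)$ open in two ranges. One is where $q$ is at least a fixed power of $\rho$. The other is where $q$ is bounded and $\rho$ is not a power of two; there the two sides of Theorem \ref{main} differ by the factor $2^{1/q}$. One may also ask for a form of Corollary \ref{pq} whose constants are independent of $p$ and $q$.

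\end{document}
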